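# A short proof of the Cai–Low bound on probabilistic error

Claude

*Autonomous unpublished manuscript*

A short proof is given of the Cai–Low lower bound on the probability of a large error over one parameter space when mean squared error is small over another. The proof compares the probabilities of a single event under two Gaussian measures, and recovers the bound with its exact constant. The same comparison gives the lower bound on the length of confidence intervals centred on adaptive estimators, without any convexity assumption.

*Keywords:* adaptive estimation; change of measure; confidence intervals; modulus of continuity; white noise model

## 1. Introduction

The cost of adaptation in estimating a linear functional $Tf$ is usually studied in the white noise model

$$\mathrm dY(t)=f(t)\,\mathrm dt+n^{-1/2}\,\mathrm dW(t),\qquad -\tfrac12\le t\le\tfrac12, \tag{1}$$

or in the sequence model

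$$Y(i)=f(i)+n^{-1/2}z_i,\qquad i\in\mathcal M. \tag{2}$$

Here $W$ is a standard Brownian motion, the $z_i$ are independent $N(0,1)$ variables and $\mathcal M$ is at most countable. For two parameter spaces $\mathcal F_1$ and $\mathcal F_2$ this cost is expressed through the between-class modulus

$$\omega_+(\delta)=\sup\{|Tg-Tf|:\ \|g-f\|_2\le\delta,\ f\in\mathcal F_1,\ g\in\mathcal F_2\}, \tag{3}$$

where the norm is that of $L_2$ in (1) and of $\ell_2$ in (2). This quantity is due to Cai and Low (2005a) and extends the modulus of Donoho and Liu (1991).

Lepski (1990) and Brown and Low (1996) showed that a very small risk over $\mathcal F_1$ inflates the risk over $\mathcal F_2$. Cai and Low (2005b) proved that the inflation cannot be attributed to rare events: somewhere in $\mathcal F_2$ the error is large with probability close to one. They deduced that honest confidence intervals centred on such an estimator must be long.

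The purpose of this paper is to simplify the proof of their main theorem. Section 2 reviews the earlier arguments, states the theorem and explains which steps can be dropped. Section 3 treats confidence intervals. The proofs are collected in Section 4 and rely only on the formula for the Gaussian likelihood ratio and on elementary inequalities.

## 2. The lower bound on probabilistic error

### 2.1. Earlier arguments

The proof in Cai and Low (2005b) follows the constrained risk method of Brown and Low (1996), which controls the *mean* of the estimator. It has five stages.

1. The problem is reduced by a limiting argument to closed and bounded spaces, and a pair $f,g$ attaining the modulus is selected.
2. The experiment is reduced to a sufficient statistic, and $I^2=\mathrm E_f(\mathrm dP_g/\mathrm dP_f)^2$ is computed.
3. The values $Tf$ and $Tg$ are ordered, and the estimator is truncated to the interval between them. This is checked to preserve both the constraint and the relevant one-sided tail.
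4. The mean of the truncated estimator under $P_g$ is bounded by the Cauchy–Schwarz inequality.
5. That mean is split over two events, and the truncation is used to turn the bound on the mean into a bound on a probability.

The closest later work is that of Duchi and Ruan (2018), who give a short proof of a constrained risk inequality for general losses. Their argument also begins by projecting the estimator onto a segment, and their inequality does not give the full Cai–Low bound. To see this, let $\Delta=|Tg-Tf|$ and let the mean squared error at $f$ be at most $\epsilon^2$. Their Corollary 1 for zero–one loss, combined with Chebyshev's inequality, bounds $P_g(|\hat T-Tg|\ge\lambda\Delta)$ from below by $(1-2\epsilon I/\Delta)_+^2$ when $\lambda\le\frac12$, and gives nothing for larger $\lambda$. The Cai–Low bound is $1-\epsilon I/\{(1-\lambda)\Delta\}$ for every $0<\lambda<1$.

### 2.2. The bound from a single event

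The following is Theorem 1 of Cai and Low (2005b). It applies to both models.

**Theorem 1.** *Let $\mathcal F_1\cap\mathcal F_2\ne\varnothing$, let $\gamma_n>1$, and let $\hat T$ be an estimator of the linear functional $T$ with*

$$\sup_{f\in\mathcal F_1}\mathrm E_f(\hat T-Tf)^2\le\gamma_n^{-2}\,\omega_+^2(1/\sqrt n). \tag{4}$$

*Given $0<\rho\le1$, write $\Delta=\omega_+\big(\sqrt{\rho(\ln\gamma_n^2)/n}\,\big)$. Then, for every $0<\lambda<1$,*

$$\sup_{g\in\mathcal F_2}P_g\big(|\hat T-Tg|\ge\lambda\Delta\big)\ \ge\ 1-\frac{\omega_+(1/\sqrt n)}{(1-\lambda)\,\gamma_n^{1-\rho}\,\Delta}. \tag{5}$$

As in the original statement, (5) presupposes that $0<\Delta<\infty$.

The proof given here looks only at the event $A$ that $\hat T$ falls within $\lambda\Delta$ of $Tg$. If $Tf$ is far from $Tg$, then $A$ is unlikely under $P_f$ by Chebyshev's inequality. It is then also unlikely under $P_g$, because every event satisfies

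$$P_g(A)^2\le \mathrm e^{n\|g-f\|_2^2}\,P_f(A). \tag{6}$$

No mean of the estimator under $P_g$ appears, so none has to be converted into a probability. Stages 3 and 5 therefore disappear, together with the distinction between $Tg>Tf$ and $Tg<Tf$. The resulting inequality is an upper bound on $|Tg-Tf|$ that holds for all the pairs in (3) at once, so stage 1 disappears as well. What remains of stages 2 and 4 is the one-line proof of (6).

The tools are classical, and only their use to shorten this proof is claimed here. The use of the Cauchy–Schwarz inequality with the second moment of the likelihood ratio is taken from Brown and Low (1996). Replacing an estimator by an event is the usual reduction to testing; see Tsybakov (2009, Chapter 2) and, for adaptive estimation, Lepski (1990) and Tsybakov (1998). Inequality (6) and its variant (12) below are Gaussian cases of the Harnack inequality of Wang (1997). They are also known as the probability preservation property of Rényi divergence; see Mironov (2017, Proposition 10).

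**Remark.** The proof uses (4) only through the tail bound

$$u^2P_f(|\hat T-Tf|\ge u)\le\gamma_n^{-2}\,\omega_+^2(1/\sqrt n),\qquad u>0,\ f\in\mathcal F_1.$$

Thus (5) holds with the same constant under this weaker assumption, which allows infinite mean squared error. Stage 4 above, by contrast, uses a second moment.

### 2.3. Example

Avoiding an extremal pair also settles a technical point, since such a pair need not exist even for closed and bounded spaces. In model (2) with $\mathcal M=\{1,2,\ldots\}$ and unit vectors $e_k$, fix $\delta>0$ and take

$$Tf=f(1),\qquad \mathcal F_1=\{0\},\qquad \mathcal F_2=\{0\}\cup\big\{\tfrac{\delta}{2}\big((1-k^{-1})e_1+e_k\big):k\ge2\big\}.$$

The points of $\mathcal F_2$ have norm less than $\delta$ and are at least $\delta/2$ apart, so $\mathcal F_2$ is bounded and closed. Yet $\omega_+(\delta)=\delta/2$ is not attained. The earlier argument can be completed in such cases by using nearly extremal pairs and perturbing $\lambda$. The proof in Section 4 applies as it stands.

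## 3. Intervals centred on adaptive estimators

Write $L(CI)$ for the length of a confidence interval $CI$. The application to confidence intervals concerns $\rho=1$, where the factor $\gamma_n^{1-\rho}$ in (5) no longer grows. Replacing the square in (6) by a cube restores a power of $\gamma_n$ and gives the following result.

**Theorem 2.** *Let $\mathcal F_1\cap\mathcal F_2\ne\varnothing$, let $\hat T$ satisfy (4) with $\gamma_n\ge\sqrt{\mathrm e}$, and suppose that $\Delta=\omega_+\big(\sqrt{(\ln\gamma_n^2)/n}\,\big)$ is finite. If $CI$ is centred at $\hat T$ and $P_g(Tg\in CI)\ge1-\alpha$ for all $g\in\mathcal F_2$, then*

$$\sup_{g\in\mathcal F_2}P_g\big(L(CI)\ge\Delta\big)\ge1-\alpha-2\gamma_n^{-1/6}, \tag{7}$$

*and hence*

$$\sup_{g\in\mathcal F_2}\mathrm E_gL(CI)\ge\big(1-\alpha-2\gamma_n^{-1/6}\big)\Delta. \tag{8}$$

**Remark.** Letting $\gamma_n\to\infty$ gives Theorem 2 of Cai and Low (2005b), where the two parameter spaces are also assumed to be convex.

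## 4. Proofs

Let $v=n\|g-f\|_2^2<\infty$. In both models the Cameron–Martin formula (Bogachev 1998, Section 2.4) states that

$$\frac{\mathrm dP_g}{\mathrm dP_f}=\mathrm e^{Z-v/2},\qquad Z\sim N(0,v)\ \text{ under }P_f.$$

Under $P_f$ the variable $Z$ is $\sqrt n\int(g-f)\,\mathrm dW$ in (1) and $\sqrt n\sum_i(g(i)-f(i))z_i$ in (2). Recall that $\mathrm E_f\mathrm e^{sZ}=\mathrm e^{s^2v/2}$.

**Proof of Theorem 1.** Inequality (6) follows from the Cauchy–Schwarz inequality:

$$P_g(A)^2=\big(\mathrm E_f\mathbf 1_A\mathrm e^{Z-v/2}\big)^2\le P_f(A)\,\mathrm E_f\mathrm e^{2Z-v}=\mathrm e^{v}P_f(A).$$

Put $\epsilon=\gamma_n^{-1}\omega_+(1/\sqrt n)$ and

$$p=\inf_{g\in\mathcal F_2}P_g\big(|\hat T-Tg|<\lambda\Delta\big).$$

Take any $f\in\mathcal F_1$ and $g\in\mathcal F_2$ with $v\le\rho\ln\gamma_n^2$, and let $A=\{|\hat T-Tg|<\lambda\Delta\}$. By (6),

$$p^2\le P_g(A)^2\le\gamma_n^{2\rho}P_f(A). \tag{9}$$

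On $A$ the triangle inequality gives $|\hat T-Tf|\ge(|Tg-Tf|-\lambda\Delta)_+$, so by (4),

$$\big(|Tg-Tf|-\lambda\Delta\big)_+^2\,P_f(A)\le\epsilon^2. \tag{10}$$

Together, (9) and (10) give

$$p\,\big(|Tg-Tf|-\lambda\Delta\big)_+\le\gamma_n^{\rho}\epsilon. \tag{11}$$

By (3), the supremum of $|Tg-Tf|$ over these pairs is $\Delta$. Hence $p(1-\lambda)\Delta\le\gamma_n^\rho\epsilon$. Since the left-hand side of (5) equals $1-p$, this is (5). $\square$

**Proof of Theorem 2.** The case $\Delta=0$ is trivial. Otherwise keep the notation above, with $\rho=1$ and $\lambda=\frac12$. Hölder's inequality with exponents $3$ and $\frac32$ gives

$$P_g(A)^3\le P_f(A)\big(\mathrm E_f\mathrm e^{3Z/2-3v/4}\big)^2=\mathrm e^{3v/4}P_f(A). \tag{12}$$

Thus (9) may be replaced by $p^3\le\gamma_n^{3/2}P_f(A)$. Combining this with (10) and taking the supremum over pairs yields

$$p^3(\Delta/2)^2\le\gamma_n^{3/2}\epsilon^2\le\gamma_n^{-1/2}\Delta^2,$$

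where the last step holds because $\ln\gamma_n^2\ge1$ and $\omega_+$ is non-decreasing. Therefore $p\le2\gamma_n^{-1/6}$.

If $CI$ contains $Tg$ and is shorter than $\Delta$, then $|\hat T-Tg|<\Delta/2$. So, for each $g\in\mathcal F_2$,

$$P_g\big(L(CI)\ge\Delta\big)\ge1-\alpha-P_g\big(|\hat T-Tg|<\Delta/2\big).$$

The supremum of the right-hand side over $g$ is $1-\alpha-p$, which proves (7). Markov's inequality then gives (8). $\square$
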